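# Noise-Tolerant Circular Predictive Coding Decides Exactly the Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular predictive coding networks are meant to obtain depth from relaxation time, so that an analog circuit can solve harder problems by settling for longer. This depth has been measured by iterating the loop, since iteration and relaxation share their zero-energy states. We determine what relaxation itself can compute. We consider convolutional loops on words of arbitrary length, allow unlimited time, and require the answer to survive worst-case errors of some fixed size in the dynamics. We prove that (i) bounded loops that work from every initialization decide exactly the definite languages, and so have a bounded receptive field; (ii) loops relaxed from zero decide exactly the regular languages, and linear time always suffices; and (iii) recursive loops, which re-clamp their own answer, decide every language in deterministic linear space, as does plain iteration. A single relaxation of any duration therefore has the power of one pass of a finite automaton, although its memory grows with the input.

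## 1 Introduction

Salvatori and Forasassi (2026) close a shallow predictive coding (PC) network into a loop, obtaining a *circular predictive coding network* (CPCN). Its zero-energy states are the fixed points of a deep equilibrium model (Bai et al., 2019). They use the construction in three ways. Their main theorems concern loops that converge from every initialization. Their larger models give up this guarantee and always start from zero. Their best Sudoku model is *recursive*: it relaxes several times, with the previous answer clamped as an input.

They measure depth in *sweeps*, in which each value node is overwritten by its prediction. A physical network would instead descend the energy, and would do so imperfectly. A sweep can rewrite a neuron any number of times, whereas descent must pay for each change out of its initial energy. This raises the following question.

> **Question.** If a circular network may relax for as long as it likes, but must tolerate small errors in its dynamics, which problems can it solve?

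We answer this for convolutional loops on sequences, where one set of weights handles every input length. The three uses of a CPCN form a strict hierarchy:

- **From every initialization**, a loop can only use a bounded suffix of its input. On any PC graph, the receptive radius is at most proportional to the signal-to-noise ratio.
- **From zero**, a loop decides exactly the regular languages. This is our main result. It can compute parity, but no choice of width, weights or relaxation time lets it match brackets at all lengths.
- **With recursion**, a loop decides every language in deterministic linear space, including PSPACE-complete ones. Sweeps do the same, so they are strictly more powerful than a single relaxation.

## 2 Background

### 2.1 Convolutional circular networks

Let $u=u_1\cdots u_N$ be a word over a finite alphabet $\Sigma$. The vector $x_i\in\mathbb R^d$ collects the value nodes of all $L$ layers of the loop at position $i$. The errors and the energy are

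$$
\varepsilon_i=x_i-\Phi_{u_i}(x_{i-1},x_i,x_{i+1}),\qquad E(x)=\frac12\sum_{i=1}^N|\varepsilon_i|^2. \tag{1}
$$

Here $x_0$ and $x_{N+1}$ are clamped to fixed start and end vectors. The prediction maps $\Phi_\sigma$ do not depend on $N$. We assume that they are $C^1$ and Lipschitz, with **any** Lipschitz constant. Wider kernels only change the constants in our proofs.

### 2.2 Language classes

A language is *definite* if, for some $k$, membership of every word of length at least $k$ depends only on its last $k$ symbols. It is *regular* if a finite automaton decides it. Parity is regular but not definite. Balanced brackets, majority and palindromes are decidable in linear space but are not regular.

## 3 Methods

An *$\eta$-relaxation* is a locally Lipschitz curve such that, for every $i$ and almost every $t$,

$$
|\dot x_i(t)+\nabla_iE(x(t))|\le\eta. \tag{2}
$$

The discrepancy may represent rounding, offsets, dead zones or drifting time constants.

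A loop with a decoder $D:\mathbb R^d\to\{0,1\}$ *decides $\mathcal L$ from zero* if there is an $\eta>0$ with the following property. For every nonempty word $u$, every $\eta$-relaxation with $x(0)=0$ satisfies

$$
D(x_N(t))=\mathbf 1[u\in\mathcal L]\quad\text{for all sufficiently large }t.
$$

The tolerance may be arbitrarily small, but it may not depend on $N$. The decoder is arbitrary and there is no time limit. Deciding *from every initialization* means the same with $x(0)$ unrestricted.

### 3.1 Recursive loops

A recursive loop adds a linear term $Wa_i$ to the prediction at position $i$. It runs in stages, each an $\eta$-relaxation of fixed duration. Each stage starts from the final state of the previous one, and $a$ is clamped to that state. Initially $a=x=0$. The loop decides $\mathcal L$ if the decoded output is correct at the end of every sufficiently late stage.

## 4 Theoretical Results

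We state the results informally here. Appendix A gives the formal versions and proofs.

The common mechanism is that the errors allowed by (2) can act as dry friction. Moving a neuron then costs energy in proportion to the distance moved, however slowly it moves. Changing one input symbol at an equilibrium supplies a bounded amount of energy, so its effect travels a bounded distance.

**Theorem 1 (Every initialization).** *Loops with bounded predictions decide exactly the definite languages from every initialization. On any PC graph, an answer that is independent of the initialization and of the errors depends only on inputs within distance $O(1/\eta)$ of the output.*

No contraction is assumed. The restriction is specific to descent: noisy sweeps decide every regular language from every initialization.

The zero state, by contrast, can hold energy at every position. We use this to build a row of dominoes. Each position waits behind an energy barrier until its predecessor has finished, and then spends its own energy on one step of an automaton.

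The harder direction is that nothing more is possible. We show that friction prevents energy from being gathered at one place, so each position can be held to a bounded number of moves. This alone does not give regularity, because a bounded number of signals can carry unbounded information in their *timing*. We show that a small drift in speed removes this advantage.

**Theorem 2 (Zero initialization).** *A language is decided from zero by some loop if and only if it is regular. Every regular language is decided in time $O(N)$, by a loop whose exact flow converges to its unique zero-energy state.*

Re-clamping supplies new energy at each position in each stage, which lifts the restriction.

**Theorem 3 (Recursion).** *Every language in deterministic linear space is decided by a recursive loop with contractive stages. It is also decided by the noisy sweeps of an ordinary loop.*

## 5 An Example Without Noise

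The gap between sweeps and relaxation can also appear in exact dynamics. Consider the predictions $\hat x_i=\tanh(\lambda x_{i-1})$ with $\lambda>1$, which copy the sign of a clamped input $x_0$ along the line. The energy has a single stationary point, and $N$ sweeps reach it. For a small fixed input, the exact flow from zero needs time $\Theta(\lambda^N)$ to bring the output to half of its limiting amplitude (Proposition 1). Thus the transmission that Theorem 1 forbids under noise takes exponential time here without it.

## 6 Related Works

Work on depth in PC has established signal decay (Goemaere et al., 2025), ill-conditioning (Innocenti et al., 2025), propagation delays (Casnici et al., 2026) and diffusive transport (Seely and Gould, 2026). These results concern speed. Our upper bounds cover every nonlinear loop of the form (1), and they allow unlimited time.

Noisy recurrent networks are known to be limited to regular languages (Casey, 1996; Maass and Orponen, 1998), and to definite languages under Gaussian noise (Maass and Sontag, 1999). Those networks read a word into a memory of fixed size. Ours have $Nd$ neurons and may revisit the input indefinitely. Theorem 3 shows that bounded noise alone imposes no such limit on them. In the other direction, Šíma and Orponen (2003) simulate general discrete networks by continuous Hopfield dynamics, with weights that grow with the network.

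Our splicing argument builds on the crossing sequences of Hennie (1965). The closest discrete models are bounded-change cellular automata (Vollmar, 1981; Ollinger and Theyssier, 2022). These use exact timing to simulate counter machines, which is why Lemma 3 is needed. Localized energy estimates are standard for extended gradient systems (Gallay and Slijepčević, 2001), and Section 5 is a relative of their exponentially slow fronts (Bethuel et al., 2011). Sustaining a signal with stored energy is a familiar physical principle (Raney et al., 2016).

## 7 Conclusion

In a noise-tolerant convolutional loop on sequences, depth beyond a constant requires a prepared initial state. Computation beyond finite automata requires more than one relaxation, and re-clamping is enough.

These results concern worst-case errors and correctness at all lengths. Theorem 2 does not cover random noise, attention or two-dimensional grids. It does not conflict with the experiments of Salvatori and Forasassi, whose free phases use fixed-point solvers. It shows that such solvers cannot in general be replaced by physical relaxation.

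## A Formal statements and proofs

### A.1 Setting

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute coordinate. Differential inequalities hold almost everywhere.

**Assumption.** Every prediction map is $C^1$ and globally Lipschitz.

In Lemma 1 and Theorem 4(i), the positions may be the vertices of any finite graph, with no weight sharing. The prediction at $l$ depends on $u_l$ and on the states within distance one of $l$. We fix a *gain* $\Lambda\ge1$ such that

$$
\sum_l\|\partial\varepsilon_l/\partial x_i\|_{\rm op}\le\Lambda
$$

for all positions $i$, states and inputs. For (1) with $K$-Lipschitz predictions, one may take $\Lambda=1+3K$.

A curve has *friction* $f>0$ if $\langle\nabla_iE,\dot x_i\rangle\le-f|\dot x_i|$ for every $i$. We first prove four lemmas.

**Lemma 1 (Friction localizes energy).** *Let $\rho_i\ge1$ satisfy $|\rho_i-\rho_l|\le1$ for neighbouring positions, and put*

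$$
E_\rho=\frac12\sum_l|\varepsilon_l|^2/\rho_l^2.
$$

*If a curve has friction $f$ and $\sqrt{2E_\rho(0)}\le f/(6\Lambda)$, then $E_\rho$ is nonincreasing along it, and*

$$
\int|\dot x_j|\,dt\le 2\rho_j^2E_\rho(0)/f\quad\text{for every }j.
$$

*Proof.* For $l$ within distance one of $i$, we have $|\rho_l^{-2}-\rho_i^{-2}|\le3\rho_i^{-2}\rho_l^{-1}$. Also $|\varepsilon_l|/\rho_l\le\sqrt{2E_\rho}$. Hence

$$
|\nabla_iE_\rho-\rho_i^{-2}\nabla_iE|\le3\Lambda\rho_i^{-2}\sqrt{2E_\rho},
$$

and therefore

$$
\dot E_\rho\le-\Big(f-3\Lambda\sqrt{2E_\rho}\Big)\sum_i\rho_i^{-2}|\dot x_i|.
$$

The bracket starts at $f/2$ or more, and it cannot decrease while it is positive. So it stays at least $f/2$. Integration gives the bound. ∎

For the next two lemmas, fix a loop of the form (1) and a tolerance $\eta$. Put $\nu=\eta/(4\sqrt d)$, and let $Q$ round each coordinate towards zero to a multiple of $\nu$. The *rounded run* with step $h$ is

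$$
x^0=0,\qquad x^{n+1}=x^n-hQ(\nabla E(x^n)),
$$

interpolated linearly over time intervals of length $h$.

**Lemma 2 (Each position moves boundedly often).** *There are $h,V,G,r$, independent of the word and its length, such that the rounded run is an $\eta/2$-relaxation with $|x_i|\le V$ and $|\dot x_i|\le G$, in which each position moves during at most $r$ steps. In particular, the run reaches a final state and stays there.*

*Proof.* Let $b_0>0$ bound every $|\varepsilon_i|$ at the zero state. Choose $R\ge1$ with $3b_0^2/R\le(\nu/(12\Lambda))^2$, and set $V=6b_0^2R/\nu$.

Each $\nabla_iE$ is one of finitely many continuous functions of at most five neighbouring states. Let $G\ge1$ bound these functions when all $|x_l|\le V+1$. By uniform continuity, choose $h\le1/G$ so that, within this region, moving each state by at most $hG$ changes each $\nabla_iE$ by at most $\nu/2$.

Suppose that, up to the start of some step, the run has friction $\nu/2$ and satisfies $|x_i|\le V$ for all $i$. During the step, $|\dot x_i|\le G$, so $|x_i|\le V+1$ and

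$$
|\dot x_i+\nabla_iE|\le\nu\sqrt d+\nu/2\le\eta/2.
$$

A coordinate moves only if its partial derivative has magnitude at least $\nu$ at the start of the step. Throughout the step, that derivative keeps its sign and has magnitude at least $\nu/2$. The run therefore still has friction $\nu/2$.

Fix $j$ and take $\rho_i=R+|i-j|$. Then $2E_\rho(0)\le3b_0^2/R$, so Lemma 1 gives $\int|\dot x_j|\,dt\le V$ up to the end of the step. This closes the induction. Each move has length at least $h\nu$, so we may take $r=\lceil V/(h\nu)\rceil$. ∎

**Lemma 3 (Splicing two runs at once).** *There is an integer $k$ with the following property. From any two words of length at least $k$, one can delete the same nonempty block of positions, counted from the right end, so that:*

1. *the block lies among the last $k$ positions and does not contain the last one;*
2. *each shortened word has an $\eta$-relaxation from zero that eventually equals the final state of the original rounded run, with the block removed.*

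*Proof.* Put $\delta=\eta/(2G)$. We first consider one word, and call its last $k$ positions the *window*.

*Step 1: types.* A step is *busy* if some position in the window moves, and *idle* otherwise. There are at most $rk$ busy steps.

A *cut* is an index $p$ such that $p-1,\dots,p+2$ lie in the window. Its *trace* is

$$
\beta_p(t)=(x_{p-1},x_p,x_{p+1},x_{p+2})(t).
$$

An *event* of $p$ is a step during which this trace changes. There are at most $4r$ events. The *gap* before an event consists of the steps since the previous event, or since time zero, and may be empty.

The *type* of $p$ records $(u_p,u_{p+1})$ and, for each event in order:

- the value of the trace after the event;
- whether the preceding gap contains an idle step;
- whether the number $A$ of busy steps in that gap is zero and, if not, the integer $\lfloor\log_{1+\delta}A\rfloor$.

At step boundaries, each state lies in a fixed bounded subset of $(h\nu\mathbb Z)^d$. Since $A\le rk$, there are at most $C(\log k)^{4r}$ types, with $C$ independent of $k$ and of the word.

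Choose $k$ with $k-3>C^2(\log k)^{8r}$. There are $k-3$ cuts, and the two words assign a pair of types to each. So there are two cuts $p<q$, counted from the right, whose types agree in the first run and also agree in the second. Delete positions $p+1,\dots,q$. We now treat the two words separately.

*Step 2: a change of time.* We construct an increasing piecewise linear bijection $\tau$ of $[0,\infty)$ with

$$
\beta_q(\tau(t))=\beta_p(t)\quad\text{for all }t. \tag{3}
$$

Map each event of $p$ onto the corresponding event of $q$ by a translation. Use a translation after the last event, and the identity if there are no events.

Suppose that a gap of $p$ has $A$ busy and $I$ idle steps, and that the corresponding gap of $q$ has $A'$ and $I'$. Equality of types gives $A=0\iff A'=0$ and $I=0\iff I'=0$. Let $\tau$ traverse the gap of $q$, spending time $hA/A'$ on each busy step and time $hI/I'$ on each idle step. The total is $h(A+I)$, the duration of the gap of $p$.

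Both traces start at zero, are constant on gaps, and interpolate the same values during events. This proves (3). Equality of types also gives $|\tau'-1|\le\delta$ whenever $\tau(t)$ lies in a busy step.

*Step 3: gluing.* On the shortened word, keep the old indices and define

$$
\tilde x_i(t)=x_i(t)\quad(i\le p),\qquad \tilde x_i(t)=x_i(\tau(t))\quad(i>q).
$$

The gradient at a position depends on the states within distance two and the symbols within distance one. By (3) and $(u_p,u_{p+1})=(u_q,u_{q+1})$, the new gradient equals $\nabla_iE(x(t))$ for $i\le p$, and $\nabla_iE(x(\tau(t)))$ for $i>q$.

On the left, the discrepancy in (2) is thus at most $\eta/2$. On the right, it is at most

$$
\eta/2+|\tau'(t)-1|\,|\dot x_i(\tau(t))|.
$$

The second term vanishes on idle steps, since $i$ lies in the window. On busy steps it is at most $\delta G=\eta/2$. So $\tilde x$ is an $\eta$-relaxation from zero, and it has the required final state. ∎

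**Lemma 4 (Weakly coupled loops).** *Suppose that the Jacobian $J$ of the joint prediction map has all absolute row and column sums at most $1/4$, at every state. Then there is a unique zero-energy state $x^*$, and every $\eta$-relaxation satisfies*

$$
\|x(t)-x^*\|_\infty\le\tfrac43e^{-7t/16}\|\varepsilon(0)\|_\infty+4\eta.
$$

*Proof.* The prediction map is a $1/4$-contraction in $\|\cdot\|_\infty$. This gives $x^*$ and the bound $\|x-x^*\|_\infty\le\frac43\|\varepsilon\|_\infty$. Writing $\dot x=-\nabla E+\xi$, we have

$$
\dot\varepsilon=-\varepsilon+(J+J^\top-JJ^\top)\varepsilon+(I-J)\xi.
$$

The last two terms have norms at most $\frac9{16}\|\varepsilon\|_\infty$ and $\frac54\eta$. Variation of constants and Grönwall's inequality give $\|\varepsilon(t)\|_\infty\le e^{-7t/16}\|\varepsilon(0)\|_\infty+3\eta$. ∎

### A.2 Every initialization

**Theorem 4 (Formal version of Theorem 1).**

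*(i) Consider a PC graph of gain $\Lambda$ whose predictions have norm at most $b$. Suppose that, for each input, all $\eta$-relaxations from all initial states eventually give the same decoded answer at a vertex $o$. Then this answer depends only on inputs at distance less than $R=1+12\Lambda b/\eta$ from $o$.*

*(ii) A language is decided from every initialization by a loop with bounded predictions if and only if it is definite.*

*Proof.* (i) It suffices to compare inputs $u,u'$ that differ at one vertex $j$ with $\operatorname{dist}(j,o)\ge R$. By Brouwer's theorem, $u$ has a zero-energy state $x^*$. The constant curve at $x^*$ is a relaxation, so the answer for $u$ is $D(x_o^*)$.

With input $u'$, start at $x^*$ and follow

$$
\dot x_i=-\big(1-\eta/|\nabla_iE|\big)_+\nabla_iE,
$$

where the right side is zero if $\nabla_iE=0$. This field is continuous, does not increase $E$, and has size at most $\Lambda\sqrt{2E}$ at each vertex. A solution therefore exists for all time. It is an $\eta$-relaxation with friction $\eta$.

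Initially only $\varepsilon_j$ can be nonzero, and $|\varepsilon_j|\le2b$. Take $\rho_i=\max(R-\operatorname{dist}(i,j),1)$. By Lemma 1, at all times

$$
\sqrt{2E_\rho}\le2b/R\le\eta/(6\Lambda).
$$

Every $l$ within distance one of $o$ has $\rho_l=1$, so $|\nabla_oE|\le\eta/6$. Thus $x_o$ never moves, and the two answers agree.

(ii) Suppose that such a loop decides $\mathcal L$. Take a zero-energy state for a word of length $N\ge R+2$, and delete its first position. Only the new first position can have a nonzero error, and this error is at most $2b$. The argument in (i) shows that the answer is unchanged. Repeating the deletion shows that $\mathcal L$ is definite.

Conversely, suppose that membership depends on the last $k$ symbols. Give the symbols distinct nonzero real codes, set $x_0=0$, and use the $k$ channels

$$
\hat x_i^{1}=\operatorname{code}(u_i),\qquad \hat x_i^{j+1}=\tfrac14\tanh x_{i-1}^{j}\quad(1\le j<k).
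$$

The equilibrium value $x_N^*$ ranges over a finite set and determines the last $\min(k,N)$ symbols. By Lemma 4, decoding to the nearest point of this set succeeds for small $\eta$. ∎

### A.3 Zero initialization

**Theorem 5 (Formal version of Theorem 2).**

*(i) Every language decided from zero by a loop of the form (1) is regular.*

*(ii) Every regular language is decided from zero by a loop with bounded predictions, a linear threshold decoder and $\eta=1/8$. The answer is correct at all times $t\ge CN$, where $C$ depends only on the language. The exact flow converges to the unique zero-energy state, at which the prediction Jacobian vanishes.*

*Proof of (i).* Let the loop decide $\mathcal L$ with tolerance $\eta$, and take $k$ from Lemma 3. Suppose that two prefixes $v,v'$ are distinguished by a suffix, meaning that exactly one of $vw,v'w$ lies in $\mathcal L$. Choose such a $w$ of least length.

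If $|w|\ge k$, apply Lemma 3 to $vw$ and $v'w$. It produces words $vw'$ and $v'w'$ with the same shorter suffix $w'$. Each has an $\eta$-relaxation from zero with the same final output as the rounded run of its original. Both memberships are therefore preserved, which contradicts minimality.

Hence each residual language $\{w:vw\in\mathcal L\}$ is determined by its words of length less than $k$. There are finitely many residual languages, so $\mathcal L$ is regular by the Myhill–Nerode theorem. ∎

*Proof of (ii).*

*Step 1: the loop.* Encode the states of an automaton as distinct vectors in $\{\pm1\}^m$, with the first coordinate marking acceptance. For each symbol $\sigma$, choose a smooth compactly supported map $F_\sigma:\mathbb R^m\to[-1,1]^m$ that sends the $\|\cdot\|_\infty$-ball of radius $1/2$ around each code to the code of its successor. Let $z_i$ encode the state after $i$ symbols.

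Put $\ell=48m$, and choose:

- a smooth nondecreasing gate $s$, equal to $0$ on $(-\infty,\ell]$ and to $1$ on $[2\ell,\infty)$, with $s'\le2/\ell$;
- the trigger $g(c)=s(c-2\ell)$;
- a smooth barrier $B\ge0$, supported in $[1,4]$, with $B'(2)=2$;
- the ramp $U(c)=5\ell-c-\frac12$ for $c\le5\ell-1$, continued by $U(c)=\frac12(c-5\ell)^2$.

Each position holds a clock $c_i\in\mathbb R$ and data $y_i\in\mathbb R^m$. The start vector is $(c_0,y_0)=(5\ell,z_0)$. The predictions are $\hat y_i=s(c_i)F_{u_i}(y_{i-1})$ and

$$
\hat c_i=\begin{cases}c_i+\sqrt{2U(c_i)+2(1-g(c_{i-1}))B(c_i)},&c_i\le5\ell-1,\\ 5\ell,&c_i\ge5\ell-1.\end{cases}
$$

Multiply $\hat c_i$ by a smooth cutoff with values in $[0,1]$, equal to $1$ for $c_i\ge-1$ and to $0$ for $c_i\le-2$. The predictions are then bounded, $C^1$ and Lipschitz. The only zero-energy state is $(c_i,y_i)=(5\ell,z_i)$, and the predictions are constant near it. While all clocks exceed $-1$,

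$$
E=\sum_i\Big[U(c_i)+(1-g(c_{i-1}))B(c_i)+\tfrac12|y_i-s(c_i)F_{u_i}(y_{i-1})|^2\Big].
$$

*Step 2: the dynamics.* Consider the following open condition, which holds initially:

$$
\text{for every }i,\quad c_i>-1\quad\text{and}\quad\big(c_i<\ell\ \text{ or }\ \|y_{i-1}-z_{i-1}\|_\infty<\tfrac12\big). \tag{4}
$$

While (4) holds, $s(c_i)F_{u_i}(y_{i-1})$ agrees with $s(c_i)z_i$ in a neighbourhood of the current state. Therefore

$$
\dot y_i=-y_i+s(c_i)z_i+\xi_i,\qquad\|\xi_i\|_\infty\le\tfrac18,
$$

and so $\|y_i\|_\infty\le2$. The force of the data term on $c_i$ is at most $(2/\ell)\cdot3m=1/8$. Consequently

$$
\dot c_i=-U'(c_i)-(1-g(c_{i-1}))B'(c_i)+g'(c_i)B(c_{i+1})+\zeta_i,\qquad|\zeta_i|\le\tfrac14. \tag{5}
$$

The third term is nonnegative, vanishes for $c_i\le3\ell$, and is absent for $i=N$.

*Step 3: condition (4) persists.* As long as it holds, (5) has three consequences.

(a) We have $\dot c_i\ge3/4$ on $(-1,1]$ and on $[4,5\ell-1]$. Clocks therefore stay nonnegative, and cross levels in $(4,5\ell-1)$ only upwards.

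(b) Crossing $[2\ell,3\ell]$ takes time at least $4\ell/5$, and $s(c_i)=1$ from the start of this crossing onwards. So, once $c_i$ has reached $3\ell$,

$$
\|y_i-z_i\|_\infty\le3e^{-4\ell/5}+\tfrac18\le\tfrac14.
$$

(c) Until $c_{i-1}$ reaches $3\ell$, we have $g(c_{i-1})=0$, and hence $\dot c_i\le5/4-B'(c_i)<0$ near $c_i=2$. Thus $c_i\le2$ until then.

Together these give $c_i\ge0$, and either $c_i\le2$ or $\|y_{i-1}-z_{i-1}\|_\infty\le1/4$. For $i=1$ this uses $y_0=z_0$. This closed condition implies (4), so (4) has no first time of failure.

*Step 4: progress.* Once $c_{i-1}\ge4\ell$, the barrier term in (5) vanishes permanently. Then $\dot c_i\ge3/4$ until $c_i$ reaches $5\ell-1$. By induction, $c_i\ge4\ell$ from time $6\ell i$ onwards. By (b), the sign of the first coordinate of $y_N$ is correct from time $6\ell N$ onwards.

In the exact flow, all clocks exceed $5\ell-1$ after a further time $2\ell$. The equations then reduce to $\dot c_i=5\ell-c_i$ and $\dot y_i=z_i-y_i$, which proves convergence. ∎

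**Remark 1 (Sweeps need no clock).** With the predictions $\hat y_i=F_{u_i}(y_{i-1})$ alone, $i$ sweeps with errors below $1/2$ make position $i$ correct, from any initial state. For parity, Theorem 4 shows that no bounded loop achieves this by relaxation.

**Remark 2 (Other energies).** Part (i) applies to every energy $\sum_ie_{u_i}(x_{i-1},x_i,x_{i+1})$ whose terms are bounded below and have Lipschitz gradients. After adding constants, $e_\sigma\ge1$ and $|\nabla e_\sigma|^2\le Ce_\sigma$. So $\varepsilon_i=(\sqrt{2e_{u_i}},0,\dots,0)$ is $C^1$ and Lipschitz, and it defines a loop with that energy.

**Remark 3 (Pooling).** Part (i) also holds if a continuous real decoder reads the average state, with outputs eventually at least $1$ or at most $-1$. Splicing changes the final average by $O(kV/N)$. It therefore preserves the answer once $|w|$ exceeds a larger constant.

### A.4 Recursion

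**Theorem 6 (Formal version of Theorem 3).** *Let $\mathcal L$ be decidable in deterministic linear space. Then $\mathcal L$ is decided from zero by the sweeps of a one-channel loop, even if every update has an error of up to $1/3$. It is also decided by a two-channel recursive loop whose prediction map is a Euclidean contraction in every stage.*

*Proof.* We use the standard fact that every deterministic linear-space language is decided by a one-dimensional cellular automaton with one cell per input symbol (Smith, 1972). Take its state set $S\subset\mathbb Z$, with rules $\pi_\sigma:S^3\to S$ and fixed boundary states. All cells start at $0$ and load their symbols in the first step. The last cell eventually holds the answer permanently.

Choose smooth compactly supported maps $F_\sigma:\mathbb R^3\to\mathbb R$ equal to $\pi_\sigma(s)$ within $\|\cdot\|_\infty$-distance $1/3$ of each $s\in S^3$. By induction, noisy sweeps of $F$ stay within $1/3$ of the cellular automaton.

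For the recursive loop, write $x_i=(v_i,w_i)$ and use

$$
\hat v_i=w_i^{\rm old}/\gamma,\qquad\hat w_i=\gamma F_{u_i}(v_{i-1},v_i,v_{i+1}).
$$

Here $w^{\rm old}$ is clamped from the previous stage, and $v_0,v_{N+1}$ are the boundary states. Choose $\gamma\in(0,1]$ so that Lemma 4 applies. Its row and column bounds also give $\|J\|_{\rm op}\le1/4$.

Suppose that a stage starts with $w^{\rm old}/\gamma$ within $1/3$ of the current configuration, and with $\|v\|_\infty\le1+\max_{s\in S}|s|$. This holds at the first stage. The initial errors are then bounded by a constant, and the equilibrium has $w^*/\gamma$ equal to the next configuration.

Take $\eta=\gamma/24$. By Lemma 4, a stage of sufficiently large fixed duration ends within $\gamma/3$ of its equilibrium. Both hypotheses therefore hold at the next stage, so each stage performs one step of the automaton. ∎

### A.5 The example without noise

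**Proposition 1.** *Let $\phi(x)=\tanh(\lambda x)$ with $\lambda>1$, and let $a$ be its positive fixed point. Fix $x_0>0$ with $\phi(x_0)\le\phi(a/2)-a/2$. For the predictions $\hat x_i=\phi(x_{i-1})$, the exact flow from zero first reaches $x_N=a/2$ at time $\Theta(\lambda^N)$.*

*Proof.* Put $p_i=\phi(x_{i-1})-x_i$ and $p_{N+1}=0$. The flow is $\dot x_i=p_i-\phi'(x_i)p_{i+1}$, so

$$
p_j=\sum_{i\ge j}\dot x_i\prod_{l=j}^{i-1}\phi'(x_l). \tag{6}
$$

The velocity solves $\ddot x=-\nabla^2E\,\dot x$, whose matrix has nonnegative off-diagonal entries. Since $\dot x(0)\ge0$, we have $\dot x\ge0$ at all times. Hence $p\ge0$ and $0\le x_i\le a$.

*Upper bound.* Since $\phi'\le\lambda$, integrating (6) gives $\int_0^\infty\sum_jp_j\,dt\le C\lambda^N$. Let $2\delta>0$ be the minimum of $\phi(x)-x$ on $[x_0,a/2]$. At some time $O(\lambda^N)$, every $p_j$ is at most $\delta$. At that time, $x_j\ge\min(x_{j-1},a/2)+\delta$ by induction on $j$. So $x_N\ge a/2$ for large $N$.

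*Lower bound.* By concavity, $\phi(x)\ge\mu x$ on $[0,a/2]$, where $\mu=2\phi(a/2)/a>1$. The energy decreases, so $|p|\le\phi(x_0)$. While $x_N\le a/2$, backward induction on $\phi(x_{j-1})=x_j+p_j$ gives

$$
x_{j-1}\le a/2,\qquad x_{j-1}\le(x_j+p_j)/\mu.
$$

It follows that $\sum_jx_j^2$ is bounded independently of $N$. Since $\phi'(x)\ge\lambda e^{-\lambda^2x^2}$, we obtain $\prod_{l=1}^{N-1}\phi'(x_l)\ge c\lambda^N$. Equation (6) with $j=1$ now gives $\dot x_N\le C\lambda^{-N}$. ∎
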